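# A Polynomial Algorithm for a Class of Non Linear Multiplicative Integer Programs in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The product of a strictly convex quadratic function and the $p$-th power of a positive affine function is minimized over the integer points of a rational polyhedron. For every fixed dimension and every fixed rational $p$, we decide in polynomial time whether a minimum point exists and, if so, compute one. On polytopes the method applies to $\Phi(h(x),\ell(x))$, where $h$ is any quadratic, $\ell$ is affine, and $\Phi$ is a fixed continuous semialgebraic function, defined over the rationals and quasiconcave in its first argument. When $\Phi$ is analytic in that argument, the failure of quasiconcavity makes the problem NP-hard in two variables. A second affine factor can also make the multiplicative problem NP-hard in two variables.

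**Key Words.** Multiplicative programming, nonconvex integer programming, fixed dimension, generalized convexity.

**AMS Math. Subj. Class.** 90C10, 90C26, 90C60.

## 1. Introduction

Our subject is the integer program

$$
(1)\qquad \begin{cases}\min\ f(x)=h(x)\,\ell(x)^p\\ x\in X_I=X\cap\mathbb Z^n,\qquad X=\{x\in\mathbb R^n: Ax\ge b\}\end{cases}
$$

where $h(x)=\frac12x^TQx+q^Tx+q_0$ and $\ell(x)=d^Tx+d_0$. All data are rational, $Q$ is symmetric positive definite, and $\ell>0$ on $X$.

Cambini and Sodini [4] solve the continuous problem for every $p$ by following the minimizers of $h$ on the levels $\ell(x)=\xi$. These minimizers move along segments, and this is lost when $x$ is integral. We ask for which exponents Problem (1) is nevertheless polynomially solvable in fixed dimension.

In fixed dimension, exact polynomial algorithms are known for linear [13], convex semialgebraic [12] and concave [6,11] objectives, and for cubics in the plane [9]. Recently Ari and Hildebrand [1,2] and Wei [17] settled arbitrary quadratics, and [2] also treats cubics on polytopes. In contrast, quartics are NP-hard in the plane [7,15], and cubics on unbounded polyhedra are NP-hard in dimension three [18].

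The inequality $f(x)\le t$ has degree at most three for $p\in\{1,0,-1,-2,-3\}$, so on polytopes these five exponents are within reach of [2]. For the others we know of no exact polynomial algorithm outside the generalized convex and concave cases. It turns out that the exponent plays no role. For fixed $n$ we prove the following.

i) Problem (1) is polynomially solvable for every fixed rational $p$, even if $X$ is unbounded (Theorem 4.3).

ii) On a polytope, an arbitrary quadratic plus a univariate polynomial in $\ell(x)$ can be minimized in polynomial time. The degree is part of the input (Corollary 4.1).

iii) Let $\Phi$ be a fixed continuous semialgebraic function, defined over $\mathbb Q$ and analytic in its first argument. Integer minimization of $\Phi(h(x),\ell(x))$ on polytopes is polynomial if every section $\Phi(\cdot,\xi)$ is quasiconcave, and NP-hard for $n=2$ otherwise (Theorems 4.2 and 5.1).

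iv) Integer minimization of $h\,\ell_1^{-3}\ell_2^{-1}$, with two positive affine factors, is NP-hard for $n=2$ (Theorem 5.2).

Continuous problems with objectives of the form iii), increasing in the first argument, are studied in [5].

Section 2 deals with the existence of minimum points and recalls the tools of the quadratic case. Section 3 contains the new ingredient. In each cell of a suitable cover, one computable level has no minimum point below it. Above it, the objective behaves as a convex function on the integer points of each of polynomially many slabs. Section 4 gives the algorithm and Section 5 the hardness results.

## 2. Theoretical Properties

Throughout, $n$ and the rational number $p$ are fixed. "Polynomial" refers to the binary length of the remaining data, and the degree of the polynomial may depend on $n$. We use the following known results.

**Theorem 2.1**

i) [13] Given a rational polyhedron, one can find an integer point in it, or show that none exists, in polynomial time. For a polytope without integer points, one can find in polynomial time a nonzero integer vector along which its width is at most a constant $\omega_n$.

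ii) [6,11] The vertices of the integer hull of a rational polytope can be listed in polynomial time.

iii) [8] If a system of rational linear inequalities and one rational quadratic inequality has an integer solution, then it has one of polynomial size.

Assume from now on that $X_I\ne\emptyset$. Set $f_\infty=+\infty$ if $p>-2$ or if $\ell$ is bounded on $X$. Otherwise set

$$
f_\infty=\begin{cases}\mu=\min\{\tfrac12v^TQv:\ Av\ge0,\ d^Tv=1\}&\text{if } p=-2,\\ 0&\text{if } p<-2.\end{cases}
$$

The number $\mu$ is positive, rational and computable in polynomial time, and it is attained at a rational vector.

**Theorem 2.2** Consider Problem (1). One can compute in polynomial time an integer $R$ such that $X_I\cap[-R,R]^n$ is nonempty and the minimum $m_R$ of $f$ on this set has the following properties:

i) $\inf_{X_I}f=\min\{m_R,f_\infty\}$;

ii) the infimum is attained if and only if $m_R\le f_\infty$.

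*Proof* We denote by $R_0,R_1,\dots\ge1$ computable numbers of polynomial size. Find $x_0\in X_I$. Choose $R_0\ge\|x_0\|$ such that every $x\in X_I$ with $\|x\|\ge R_0$ satisfies

$$h(x)\ge\|x\|^2/R_0,\qquad 1/R_0\le\ell(x)\le R_0\|x\|.$$

If $\ell$ is bounded on $X$, we also require $\ell\le R_0$ on $X$.

Let $f_\infty=+\infty$. For $\|x\|\ge R_0$ we have $f(x)\ge R_0^{-1-|p|}\|x\|^e$, where $e=2$ if $\ell$ is bounded and $e=\min\{2,2+p\}>0$ otherwise. Hence $f(x)>f(x_0)$ outside a ball whose radius has polynomial size.

Let $f_\infty$ be finite. There is an integer vector $v$ with $Av\ge0$ and $d^Tv>0$; for $p=-2$ take a multiple of a vector attaining $\mu$. Then $f(x_0+kv)\to f_\infty$ as $k\to\infty$. It therefore suffices to show that, if $W=\{x\in X_I:f(x)\le f_\infty\}$ is nonempty, then $f$ has a minimum point of polynomial size.

For $p<-2$ this holds because $h\le0$ on $W$, so that $\|x\|<R_0$ on $W$.

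For $p=-2$ put $\tilde h=h-\mu\ell^2$. If $\tilde h\ge0$ on $X_I$, every point of $W$ is a minimum point and Theorem 2.1 iii) applies. Otherwise $\tilde h\le-1/\nu$ at some point of $X_I$, where $\nu$ is a common denominator of the coefficients of $\tilde h$. Theorem 2.1 iii) then gives a point of $X_I$ with $f\le\mu-1/R_1$.

Every $x\in X$ can be written as $y+v$ with $\|y\|\le R_2$ and $Av\ge0$. Since $\ell>0$ on $X$, we have $d^Tv\ge0$, and so $\frac12v^TQv\ge\mu(d^Tv)^2$. Expanding $\tilde h$ at $y$ gives $\tilde h(x)\ge-R_3(1+\|x\|)$.

Now let $x\in X_I$ satisfy $\|x\|\ge R_0$ and $f(x)\le\mu-1/R_1$. Then $\mu\ell(x)^2\ge h(x)\ge\|x\|^2/R_0$, and

$$\tilde h(x)\le-\ell(x)^2/R_1\le-\|x\|^2/(\mu R_0R_1).$$

Hence $\|x\|\le2\mu R_0R_1R_3$. ♦

In the rest of this section and in the next one, **$X$ is a polytope and $Q$ is any symmetric matrix.** The next three statements are not new, and we prove them in the form needed later. The cells come from [6]. Their use with symmetric displacements is that of Ari and Hildebrand [1,2]; see also [14]. The cutting procedure is a variant of those in [13,16].

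**Lemma 2.1** One can compute in polynomial time a list of pairs $(C,D)$ of polytopes, called cells, such that the sets $C\subseteq X$ cover $X_I$ and

$$D=-D,\qquad C-C\subseteq D,\qquad C+D\subseteq X.$$

*Proof* Make $A$ and $b$ integral, and let $a_1^T,\dots,a_m^T$ be the rows of $A$. On $X_I$ the slacks $s_i(x)=a_i^Tx-b_i$ are integers in $[0,2^K)$, with $K$ polynomial. For each $i$ choose one of the ranges $\{0\}$ or $[2^j,2^{j+1}-1]$, $0\le j<K$, and let $\sigma_i$ be its left endpoint. Let $C$ be the set on which every slack lies in its range, and let

$$D=\{v:|a_i^Tv|\le\sigma_i\text{ for all } i\}.$$

The three properties are immediate, and $D$ is bounded because $A$ has rank $n$.

Different nonempty sets $C$ lie in different regions of the arrangement of the $mK$ hyperplanes $s_i(x)=2^j-\frac12$. So there are at most $(mK+1)^n$ of them. The same bound holds when ranges are chosen for only some of the rows. We can therefore generate the cells row by row, discarding empty sets by linear programming. ♦

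**Lemma 2.2** Let $C$ be a rational polytope and let $g:C\cap\mathbb Z^n\to\mathbb Q^n$ be any map computable in polynomial time. One can compute in polynomial time a set $S\subseteq C\cap\mathbb Z^n$ such that for every $y\in C\cap\mathbb Z^n$ some $z\in S$ satisfies $g(z)^T(y-z)\ge0$.

*Proof* We use induction on $n$, the case $n=0$ being trivial. The integer points of a rational hyperplane can be parametrized by $\mathbb Z^{n-1}$, so the induction hypothesis applies to hyperplane sections.

Call $y$ covered if the current $S$ contains such a $z$. We maintain a polytope $P$, initially $C$, which contains all uncovered integer points. Compute its integer hull $H$. If $H$ is empty, stop. If $H$ lies in a hyperplane, apply induction and stop.

Otherwise let $\Delta$ be a simplex of largest volume spanned by vertices of $H$. Let $o$ be its barycenter and $B=(\Delta-o)\cap(o-\Delta)$. By maximality, the barycentric coordinates of the points of $H$ lie in $[-1,1]$. Hence

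$$o+B\subseteq H\subseteq o+(n+2)B.$$

If $o+\frac12B$ has no integer point, Theorem 2.1 i) gives an integer direction along which $H$ has width at most $(2n+4)\omega_n$. Apply induction to the resulting bounded number of hyperplanes and stop.

If $o+\frac12B$ contains an integer point $z$, add it to $S$. If $g(z)=0$, stop. Otherwise add the inequality $g(z)^T(y-z)\le0$ to $P$ and repeat. The points removed are covered. Half of the symmetric body $z+\frac12B\subseteq H$ is removed, so the volume of $H$ is multiplied by at most $1-\frac12(2n+4)^{-n}$.

A full-dimensional integer hull has volume at least $1/n!$, so there are polynomially many repetitions. All points $z$ lie in $C$, so all cuts have polynomial size. ♦

**Corollary 2.1** [1,17] Any quadratic function $h$ can be minimized over $X_I$ in polynomial time.

*Proof* Apply Lemma 2.2 with $g=\nabla h$ to every cell, and return the best point found. Let $x^*$ be a minimum point, lying in the cell $(C,D)$. For every $v\in D\cap\mathbb Z^n$,

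$$v^TQv=h(x^*+v)+h(x^*-v)-2h(x^*)\ge0.$$

Some point $z$ found in $C$ satisfies $\nabla h(z)^T(x^*-z)\ge0$. Since $x^*-z\in D$, Taylor's formula gives $h(x^*)\ge h(z)$. ♦

## 3. Some optimality conditions on the levels

In this section we study the auxiliary problem

$$
(2)\qquad\min\ F(x)=h(x)+\psi(d^Tx),\qquad x\in X_I .
$$

Here $d\in\mathbb Z^n$, and $\xi_{min},\xi_{max}$ are integers with $\xi_{min}\le d^Tx\le\xi_{max}$ on $X$. The integers between them are called *levels*, and $d^Tx$ is the level of $x$. We assume that $\psi$ takes rational values at the levels and is computable in polynomial time. We also assume that

$$w(\xi)=\psi(\xi+1)-2\psi(\xi)+\psi(\xi-1)$$

is **monotone** for $\xi_{min}<\xi<\xi_{max}$. No assumption is made on the sign of $w$.

If there are at most two levels, $\psi$ is affine and Corollary 2.1 applies. Otherwise, define $\psi(\xi_{min}-1)$ and $\psi(\xi_{max}+1)$ so that $w$ takes at each extreme level the same value as at the adjacent one. Replacing $d$ by $-d$ and $\psi(\xi)$ by $\psi(-\xi)$ if necessary, we may assume that $w$ is nondecreasing. Set

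$$
g(x)=Qx+q+\frac{\psi(d^Tx+1)-\psi(d^Tx-1)}2\,d,\qquad \kappa_\xi(v)=v^TQv+w(\xi)(d^Tv)^2 .
$$

For each $v$, the curvature $\kappa_\xi(v)$ is nondecreasing in $\xi$.

**Lemma 3.1** Let $x,\ x+v\in X_I$, and let $\xi'\le\xi''$ be levels such that the levels of both points lie in $[\xi',\xi'']$. Then

$$\tfrac12\kappa_{\xi'}(v)\ \le\ F(x+v)-F(x)-g(x)^Tv\ \le\ \tfrac12\kappa_{\xi''}(v).$$

*Proof* Put $\xi=d^Tx$ and $s=d^Tv$. For $s\ge0$, summing first differences gives

$$
\psi(\xi+s)-\psi(\xi)-s\,\frac{\psi(\xi+1)-\psi(\xi-1)}2=\frac s2\,w(\xi)+\sum_{i=1}^{s-1}(s-i)\,w(\xi+i).
$$

For $s<0$ the same formula holds with $|s|$ and $w(\xi-i)$ on the right. The weights are nonnegative and their sum is $s^2/2$. Thus the right side lies between $\frac12s^2w(\xi')$ and $\frac12s^2w(\xi'')$. Add the Taylor expansion of $h$. ♦

The proof of Corollary 2.1 does not carry over directly. A minimum point only gives a lower bound on the curvature at levels above its own, and how far above depends on the length of the step. A valid cut needs a lower bound at the lowest level involved. We therefore sort the steps by their change of level.

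**Definition 3.1** Fix a cell $(C,D)$, and let $T$ be the least integer with $2^T>\xi_{max}-\xi_{min}$. For $j=0,\dots,T$ set

$$V_j=\{v\in D\cap\mathbb Z^n:\ |d^Tv|\le2^j-1\}.$$

A level $\xi$ is *admissible* for the cell if

$$\kappa_{\min\{\xi+2^j-1,\ \xi_{max}\}}(v)\ge0\qquad\text{for all } j=0,\dots,T\text{ and all } v\in V_j.$$

If admissible levels exist, the least one is the *critical level* $\theta$. The *windows* of the cell are then

$$I_j=\{\xi\in\mathbb Z:\ \theta+2^j-1\le\xi\le\theta+2^{j+1}-2,\ \ \xi\le\xi_{max}\},\qquad j=0,\dots,T.$$

The windows partition the levels from $\theta$ to $\xi_{max}$.

**Theorem 3.1** Consider Problem (2) and a cell $(C,D)$. The following properties hold:

i) one can decide in polynomial time whether admissible levels exist and, if so, compute $\theta$;

ii) the level of every minimum point $x^*\in C$ is admissible, and hence belongs to a window;

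iii) if $x,y\in C\cap\mathbb Z^n$ have their levels in the same window, then $F(y)\ge F(x)+g(x)^T(y-x)$.

*Proof* i) A level is tested by minimizing $T+1$ quadratic forms over the sets $V_j$, which Corollary 2.1 does in polynomial time. Every level above an admissible one is admissible, so $\theta$ is found by bisection.

ii) Fix $j$, and let $\xi''=\min\{d^Tx^*+2^j-1,\xi_{max}\}$. For $v\in V_j$, the points $x^*+v$ and $x^*-v$ belong to $X_I$ by Lemma 2.1. Their levels, like that of $x^*$, are at most $\xi''$. Adding the upper bounds of Lemma 3.1 for $v$ and $-v$ gives

$$0\le F(x^*+v)+F(x^*-v)-2F(x^*)\le\kappa_{\xi''}(v).$$

iii) Let the window be $I_j$. Its least level is $\xi'=\theta+2^j-1\le\xi_{max}$, and it contains at most $2^j$ levels. Since $C-C\subseteq D$, we have $y-x\in V_j$. The admissibility of $\theta$ gives $\kappa_{\xi'}(y-x)\ge0$. The lower bound of Lemma 3.1 completes the proof. ♦

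## 4. A polynomial algorithm for problem (1)

We first solve Problem (2) by the following procedure.

**Step 1.** Compute the cells of Lemma 2.1.

**Step 2.** Discard the cells without admissible levels. Compute the critical level of each remaining cell.

**Step 3.** For each remaining cell and each nonempty window $I_j$, apply Lemma 2.2 to the polytope $\{x\in C:\min I_j\le d^Tx\le\max I_j\}$ and the map $g$ of Section 3.

**Step 4.** Return the best of the points found in Step 3.

**Theorem 4.1** Under the assumptions of Section 3, the procedure finds a minimum point of Problem (2) in polynomial time.

*Proof* There are polynomially many cells, with $T+1$ windows each. The time bound follows from Lemmas 2.1 and 2.2 and Theorem 3.1 i).

By Theorem 3.1 ii), a minimum point $x^*$ lies in one of the polytopes of Step 3. Lemma 2.2 finds in that polytope a point $z$ with $g(z)^T(x^*-z)\ge0$. Theorem 3.1 iii) gives $F(x^*)\ge F(z)$. ♦

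**Corollary 4.1** Let $X$ be a polytope, $h$ any quadratic, $\ell$ affine, and $\psi$ a univariate polynomial given by the list of all its rational coefficients. Then $h(x)+\psi(\ell(x))$ can be minimized over $X_I$ in polynomial time.

*Proof* After an affine change of the argument of $\psi$, assume $d\in\mathbb Z^n$ and $d_0=0$. Isolate the real roots of $\psi'''$, if this polynomial is nonzero. They split the levels into polynomially many intervals on each of which $\psi'''$ does not change sign. By the mean value theorem, $w$ is monotone on each interval. Apply Theorem 4.1 to the corresponding slabs of $X$. ♦

Fractional powers take irrational values, and rounding may destroy the monotonicity of $w$. The next lemma repairs this.

**Lemma 4.1** In Problem (2), let $\psi$ be real valued and computable within $2^{-k}$ in time polynomial in the input size and $k$. Suppose that $w$ is monotone, in a known direction. Given a rational $\varepsilon>0$, one can find in polynomial time a point of $X_I$ whose value is within $\varepsilon$ of the minimum.

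*Proof* Let $M=\max\{1,|\xi_{min}|,|\xi_{max}|\}$ and $\eta=\varepsilon/(4M^3)$. Let $\tilde\psi$ be a deterministic rational approximation of $\psi$ with error at most $\eta/2$.

The third differences of $\tilde\psi-\psi$ have modulus at most $4\eta$, while those of $\eta\xi^3$ equal $6\eta$. So, with the appropriate sign, $\tilde\psi(\xi)\pm\eta\xi^3$ has monotone second differences. It differs from $\psi$ by at most $\varepsilon/2$. Apply Theorem 4.1 to this function. ♦

Now let $Y$ and $\Xi$ be open intervals. Fix a continuous function $\Phi:Y\times\Xi\to\mathbb R$ whose graph is a semialgebraic set defined over $\mathbb Q$. Consider the problem

$$
(3)\qquad\min\ \Phi(h(x),\ell(x)),\qquad x\in X_I,
$$

where $X$ is a polytope, $h$ is any quadratic, $h(X)\subseteq Y$ and $\ell(X)\subseteq\Xi$.

We use three standard facts [3,10].

(a) Suppose a fixed first-order formula over the reals, with rational parameters of polynomial size, defines a finite subset of $\mathbb R$. By quantifier elimination, its elements are roots of nonzero integer polynomials of bounded degree and polynomial size, and they can be listed in polynomial time.

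(b) Such numbers can be approximated and compared in polynomial time. For a computable polynomial bound $N$, they have modulus at most $2^N$, and two distinct ones differ by more than $2^{-N}$.

(c) A semialgebraic function of one variable is of class $C^3$ outside a finite set, and its derivatives are semialgebraic.

**Theorem 4.2** If $\Phi(\cdot,\xi)$ is quasiconcave for every $\xi\in\Xi$, then a minimum point of Problem (3) can be computed in polynomial time.

*Proof* Facts (a) and (b) apply uniformly to the objective values on $X_I$. By bisection, it is enough to solve the following problem: given a rational $t$ of polynomial size, find $x\in X_I$ with $\Phi(h(x),\ell(x))\le t$, or show that none exists.

By Corollary 2.1, compute the extreme values $y_-\le y_+$ of $h$ and $\xi_-\le\xi_+$ of $\ell$ on $X_I$. For $\xi\in[\xi_-,\xi_+]$ define

$$
\begin{aligned}
\rho_1(\xi)&=\max\{y\in[y_-,y_+]:\ \Phi(\cdot,\xi)\le t\text{ on }[y_-,y]\},\\
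\rho_2(\xi)&=\min\{y\in[y_-,y_+]:\ \Phi(\cdot,\xi)\le t\text{ on }[y,y_+]\}.
\end{aligned}
$$

When the corresponding set is empty, put $\rho_1(\xi)=y_--1$ or $\rho_2(\xi)=y_++1$. By quasiconcavity, $\{y:\Phi(y,\xi)>t\}$ is an interval. Therefore, for $x\in X_I$, the inequality $\Phi(h(x),\ell(x))\le t$ holds if and only if

$$h(x)-\rho_1(\ell(x))\le0\qquad\text{or}\qquad-h(x)+\rho_2(\ell(x))\le0.$$

As $h$ is an arbitrary quadratic, the two inequalities have the same form. We treat the first.

Let $E$ be the set of points of $[\xi_-,\xi_+]$ having no neighborhood on which $\rho_1$ is $C^3$ and the sign of $\rho_1'''$, an element of $\{-1,0,1\}$, is constant. By (c), $E$ is finite. Both $\rho_1$ and $E$ are defined by fixed formulas with parameters $t,y_\pm,\xi_\pm$. Hence $E$ has bounded cardinality and can be computed. So can the sign of $\rho_1'''$ between consecutive points of $E$.

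Choose a positive integer $\nu$ with $\nu d\in\mathbb Z^n$. Take $\nu d^Tx$ as the level of $x$, and put $\psi(k)=-\rho_1(k/\nu+d_0)$. The set $E$ splits the levels between the extreme levels of $X_I$ into boundedly many intervals. Each is either a single level or an interval on which the second differences of $\psi$ are monotone in a known direction.

By (a) and (b), $\psi$ can be approximated as Lemma 4.1 requires. Moreover, there is a computable $\varepsilon>0$ of polynomial size such that every positive value of $h(x)-\rho_1(\ell(x))$ on $X_I$ exceeds $\varepsilon$. Apply Lemma 4.1 with this $\varepsilon$ to each slab containing integer points. If the inequality has a solution in the slab, the point returned has value at most $\varepsilon$, and so is itself a solution. Finally, test the returned points exactly. ♦

**Theorem 4.3** For every fixed $n$ and every fixed rational $p$, there is a polynomial algorithm for Problem (1). It reports that $X_I$ is empty, or returns a minimum point, or reports that the infimum is not attained and returns its value.

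*Proof* Test feasibility, and compute $R$ and $f_\infty$ as in Theorem 2.2. Apply Theorem 4.2 to $X\cap[-R,R]^n$ and $\Phi(y,\xi)=y\,\xi^p$ on $\mathbb R\times(0,+\infty)$; this function is linear in $y$. If $m_R\le f_\infty$, the point found is optimal. Otherwise the infimum is $f_\infty$ and is not attained. ♦

**Example** Let $p=1$, $\ell(x)=x_1$, $X=[2,1025]\times[0,1023]$ and

$$h(x)=(8x_1-13x_2)^2+x_1^2+q^Tx+q_0,$$

with $q$ and $q_0$ arbitrary. Testing $f\le t=300^3$ leads to Problem (2) with $\psi(\xi)=-t/\xi$ and $w(\xi)=-2t/(\xi^3-\xi)$.

One of the cells is $C=[258,513]\times[128,255]$, with $D=[-256,256]\times[-128,128]$. The scale $j=0$ imposes no condition. For $j\ge1$, the form $\kappa_\xi$ is nonnegative on $V_j$ if and only if $\xi^3-\xi\ge t/(1+r_j)$, where $r_j$ is the least value of $(8v_1-13v_2)^2/v_1^2$ on $V_j$ with $v_1\neq0$.

| $j$ | best $v$ | $r_j$ | least such $\xi$ | $\xi-2^j+1$ |
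|---|---|---|---|---|
| 1 | $(1,1)$ | $25$ | 102 | 101 |
| 2 | $(3,2)$ | $4/9$ | 266 | 263 |
| 3 | $(5,3)$ | $1/25$ | 297 | 290 |
| $\ge4$ | $(13,8)$ | $0$ | 301 | $\le286$ |

Thus $\theta=290$, and the windows are $\{290\}$, $\{291,292\}$, $\{293,\dots,296\}$, $\{297,\dots,304\}$, and so on. The cuts are valid in each window, although the Hessian of $F$ is indefinite for $x_1<300$.

## 5. Some NP-hard cases

Manders and Adleman [15] proved that the following problem is NP-complete: given positive integers $\alpha,\beta,\gamma$, decide whether $x_1^2\equiv\alpha\pmod\beta$ for some integer $0\le x_1\le\gamma$. As in the proof of quartic hardness [7], we encode it on a rectangle. Set

$$R=\alpha+\beta+\gamma^2,\qquad X=[0,\gamma]\times[-R,R],\qquad v(x)=\alpha+\beta x_2,\qquad u(x)=x_1^2-v(x).$$

The answer is yes if and only if $u$ vanishes somewhere on $X_I$. On $X$ we have $x_1^2\le R$ and $|u|,|v|\le R^2$.

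**Theorem 5.1** Let $\Phi$ be as in Problem (3), with every section $\Phi(\cdot,\xi)$ real analytic. If some section is not quasiconcave, then Problem (3) is NP-hard for $n=2$, even with $Q$ positive definite.

*Proof* By continuity, $\phi=\Phi(\cdot,\xi_0)$ fails to be quasiconcave for some rational $\xi_0$. Then $\phi$ is nonconstant and has a local minimum point $y_0$. By analyticity this point is strict, and by (a) it is algebraic. There are $c>0$, an integer $k\ge1$ and a rational $s_0>0$ such that $[y_0-s_0,y_0+s_0]\subseteq Y$ and

$$\tfrac12c\,s^{2k}\le\phi(y_0+s)-\phi(y_0)\le2c\,s^{2k}\qquad\text{for }|s|\le s_0.$$

Let $\varepsilon=s_0/(2R^2)$, and compute a rational $\tilde y$ with $|\tilde y-y_0|\le\varepsilon/8$. Take

$$\ell\equiv\xi_0,\qquad h(x)=\tilde y+\varepsilon\Big(u(x)+\frac{x_2^2}{8R^2}\Big).$$

Then $h$ is strictly convex. On $X$ we have $|h-y_0-\varepsilon u|\le\varepsilon/4$ and $|h-y_0|\le s_0$.

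At an integer point with $u=0$, the objective exceeds $\phi(y_0)$ by at most $2c(\varepsilon/4)^{2k}$. At any other integer point the excess is at least $\frac12c(3\varepsilon/4)^{2k}$, which is larger. So a minimum point satisfies $u=0$ if and only if the answer is yes. ♦

Theorems 4.2 and 5.1 give the dichotomy announced in the Introduction. Note that it depends only on the individual sections of $\Phi$, and not on how they vary with the level. This freedom does not extend to two affine factors.

**Theorem 5.2** It is NP-hard to minimize $h\,\ell_1^{-3}\ell_2^{-1}$ over the integer points of a rectangle in $\mathbb R^2$, where $h$ is a strictly convex quadratic and $\ell_1,\ell_2$ are positive affine functions.

*Proof* Let $\varepsilon=1/(10R^4)$ and define the affine functions

$$r=\varepsilon x_1,\qquad z=\tfrac23\varepsilon^2v(x),\qquad s=(z-r)/3 .$$

Take

$$\ell_1=1+r,\qquad\ell_2=1+s,\qquad h=1+3r+s+3r^2+3rs+\tfrac34z^2 .$$

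The quadratic part of $h$ in the coordinates $(r,z)$ is $2r^2+rz+\frac34z^2$, which is positive definite. On $X$ we have $|r|,|s|\le1/270$. Hence $\ell_1,\ell_2>0$, and $G=\ell_1^3\ell_2$ lies in $[\frac12,2]$. Expanding,

$$
h-G=\tfrac34z^2-r^2z-r^3s=\tfrac13\big(r^2-\tfrac32z\big)^2-\tfrac13r^3z=\frac{\varepsilon^4}3\Big(u^2-\tfrac23\varepsilon x_1^3v\Big).
$$

Moreover $|\frac23\varepsilon x_1^3v|\le1/15$. So on $X_I$ we have $h/G\le1+2\varepsilon^4/45$ where $u=0$, and $h/G\ge1+7\varepsilon^4/45$ elsewhere. The minimum is at most $1+\varepsilon^4/10$ if and only if the answer is yes. ♦

**Remark 5.1** Unless P = NP, Corollary 4.1 admits neither of its two obvious extensions, even for $n=2$.

i) The quadratic cannot be replaced by a cubic, since $u^2$ is a cubic plus $x_1^4$.

ii) A second univariate polynomial cannot be added. For $\varepsilon=1/(10R^5)$, the function

$$v^2+\Big(x_1^4+\frac{2}{3\varepsilon}x_1^3\Big)-\frac2{3\varepsilon}(x_1+\varepsilon v)^3=u^2-2\varepsilon x_1v^2-\tfrac23\varepsilon^2v^3$$

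differs from $u^2$ by less than $\frac12$ on $X$.
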